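\documentclass{article}

\usepackage{amsmath,amssymb,latexsym}


\title{Shuffled Subspace Votes Need Redundant Features\\
  to Outperform Votes of Single Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newenvironment{proof}{\noindent\textbf{Proof}: }{~$\Box$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Stump}{\mathrm{Stump}}

\begin{document}

\maketitle

\begin{abstract}
  In this paper, we ask how much certified robustness a subspace vote
  gains by giving each hypothesis $k$ features instead of one.  We
  show that, once the $n$ features are randomly shuffled, the gain is
  limited by their total correlation $K$, a standard measure of
  redundancy.  If the vote is certified against $l$ corrupt features,
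  then a soft vote of single features, with a bias term, is certified
  against $l-O((K+\log n)/\epsilon)$ corrupt features and loses at
  most $\epsilon$ in accuracy.  This holds for every data distribution
  with a fixed number of labels, every $k$, every family of subsets
  that uses the features equally often, and every algorithm that
  trains the hypotheses separately.  The term $K/\epsilon$ is optimal
  up to a constant.  The shuffle is essential: without it the gain can
  be of order $\sqrt n$ when $K=0$.
\end{abstract}

\section{Introduction}

In this paper, we study the subspace votes of Mesterharm, Izmailov,
Alexander and Tsang~\cite{MIAT19}.  Each voting hypothesis sees $k$ of
the $n$ features, and an adversary may overwrite $l$ features of a test
instance.  A prediction is certified when its margin exceeds twice the
number of hypotheses that the adversary can reach.  They describe four
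ways to choose the subsets, advise shuffling the features before using
any of them, and attribute their good experimental results to
redundancy among the features.

A larger $k$ lets the adversary reach more hypotheses.  The expected
reward is that each hypothesis can use interactions between features.
We ask how large this reward can be.  Our baseline has no interactions
at all.  Each feature casts one vote, which it may split among the
labels, and a constant vector is added to the totals.  We call this a
stump vote.

Our main result bounds the reward by the redundancy.  Let $K$ be the
total correlation of the features~\cite{Wat60}, which is their
Kullback--Leibler divergence from independence.  Up to any fixed loss
of accuracy, a shuffled subspace vote certifies only $O(K+\log n)$ more
corrupt features than a stump vote.  For the vote over all $k$-subsets
the bound is $O(K+1)$, and an example with $k=2$ attains it.  Thus each
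further corrupt feature must be paid for with a constant amount of
redundancy.  The result also shows that shuffling can be expensive.  We
give a problem on which an unshuffled vote certifies order $\sqrt n$
corrupt features with accuracy $0.9$, while shuffled votes certify only
$O(\log n)$.

The intuition is to split the vote into its average over all shuffles
and a remainder.  The average is within $O(K+1)$ of a stump vote, in
units of corrupt features.  The remainder can be as large as
$\sqrt{n/k}$, so it cannot be ignored.  Nor is it enough that it has
mean zero, since noise raises accuracy if it is larger on the instances
that the average gets wrong.  We prove that the remainder is within
$O(K+\log n)$ of a Gaussian vector that is independent of the label and
of the average.  Such a vector is no more useful than a constant bias.

Subspace voting goes back to Ho~\cite{Ho98}.  Two later certified
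defenses have the same form: randomized ablation~\cite{LF20} is the
vote over all $k$-subsets, and feature partition
aggregation~\cite{HL24} with plurality voting is the vote over a
partition.  Hammoudeh and Lowd~\cite{HL24} note that partitioning loses
interactions, and find that structured partitions beat random ones on
images.  The closest general limits that we know come from
concentration of measure \cite{Mar86,MDM19}; see also~\cite{PVS24}.
They imply that a classifier which is noticeably better than a constant
tolerates $O(\sqrt{n(K+1)})$ corrupt features.  For subspace votes, the
tail bounds of \cite{Fin92,GLSS15} reduce the certified number to
$O(\sqrt{(K+1)n/k})$.  These bounds grow polynomially in $n/k$.  Our
result shows that stumps already achieve all but $O(K+\log n)$ of what
a shuffled vote certifies.

Several of our tools have precedents.  Averaging over subsets is known
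to shrink interactions in mean square \cite{ES81,FH07,LXC22}.  We need
exponential tails, and get them by the method of global
hypercontractivity \cite{KLLM24,KLM23}.  The normal approximations for
overlapping subsets in \cite{JL22,MA25} use dependency graphs.  Here
they would require independent features and lose powers of $k$.  We
instead use a martingale argument in the tradition of
\cite{Bol82,EMZ20}, and control its variance with the idea behind
Glaeser's inequality~\cite{Gla63}: a nonnegative function with small
second derivative has a small slope wherever it is small.

\section{Certified Voting Problem} \label{problem}

Let $P$ be a distribution on instances $x\in\R^n$ and labels
$y\in\{1,\ldots,d\}$, where $n,d\ge2$.  Let $P_x$ be the law of $x$,
and let $\mu=\mu_1\times\cdots\times\mu_n$ be the product of its
marginals.  The {\em total correlation} is $K=\KL(P_x\|\mu)$, which we
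assume is finite.  The letter $C$ and the notation $O(\cdot)$ stand for
constants that depend only on $d$, and $|\cdot|$ is the Euclidean norm.

A {\em design} is a list $S_1,\ldots,S_h$ of $k$-element subsets of
$[n]=\{1,\ldots,n\}$.  Put $p=k/n$, so that the average feature lies in
$hp$ subsets.  Let $D$ be the largest number of subsets that share a
feature, and call $\beta=D/(hp)\ge1$ the {\em imbalance}.

The {\em shuffle} $\pi$ is a uniform permutation of $[n]$, independent
of $(x,y)$.  Hypothesis $g_j^\pi$ maps the features in $\pi(S_j)$ to a
probability vector on the labels.  An ordinary hard vote is a unit
coordinate vector.  We assume that the hypotheses are {\em trained
separately}, meaning that $g_j^\pi$ depends on $\pi$ only through its
restriction to $S_j$.  This is the case in~\cite{MIAT19} once the
training data and random seeds are fixed.  The hypotheses are otherwise
arbitrary measurable functions and may depend on $P$.

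The margin of $z\in\R^d$ is $\delta(z,y)=z[y]-\max_{y'\ne y}z[y']$.
Let $c(l)$ be the largest number of subsets that $l$ features can meet.
Following Theorem~1 of~\cite{MIAT19}, the {\em certified accuracy} is
\[
  \Acc_\pi(l)=P\Bigl(\delta\bigl(\textstyle\sum_j g_j^\pi(x),y\bigr)>2c(l)\Bigr).
\]
A {\em stump vote} is a function $b+\sum_i\tau_i(x_i)$, where
$b\in\R^d$ and each $\tau_i(x_i)$ is a probability vector.  A corrupt
feature lowers its margin by at most two, so the best certified
accuracy of stump votes is
\[
  \Stump(l)=\sup_{b,\tau}\,
  P\Bigl(\delta\bigl(b+\textstyle\sum_i\tau_i(x_i),y\bigr)>2l\Bigr).
\]

We use three standard facts.  The first is the entropy inequality: for
any distributions $Q$ and $\nu$ and any bounded $F$,
\begin{equation} \label{entropy}
  \E_Q F\le \KL(Q\|\nu)+\ln\E_\nu e^F .
\end{equation}
The second is the Hoeffding decomposition~\cite{ES81}.  Under a product
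measure, let $\E_i$ integrate out $x_i$.  Then $F=\sum_{U\subseteq[n]}F_U$,
where the functions
$F_U=\prod_{i\in U}(I-\E_i)\prod_{i\notin U}\E_i\,F$ are orthogonal,
and $\E[F|x_S]=\sum_{U\subseteq S}F_U$.  In particular, if weights
$w_j\ge0$ on any sets $S_j$ satisfy $\sum_{j:i\in S_j}w_j\le1$ for all
$i$, then
\begin{equation} \label{drop}
  \sum_j w_j\Var\bigl(\E[F|x_{S_j}]\bigr)\le\Var F ;
\end{equation}
compare~\cite{MB07}.  The third is Finner's inequality~\cite{Fin92}.
Under a product measure, if $f_j\ge0$ depends only on $x_{S_j}$ and
each feature lies in at most $D$ of the sets, then
$\E\prod_jf_j\le\prod_j(\E f_j^D)^{1/D}$.

\section{Majority Vote Redundancy Bound} \label{main-section}

We first rescale the vote and split it into two parts.  Define
\[
  W_\pi=\frac1{hp}\sum_jg_j^\pi,\qquad M=\E_\pi W_\pi,\qquad N_\pi=W_\pi-M .
\]
Let $g_S$ be the average of $g_j^\pi$ over the pairs $(j,\pi)$ with
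$\pi(S_j)=S$.  Then $M=p^{-1}\E_S\,g_S$ for a uniform $k$-subset $S$.
Let $A=M_\emptyset+\sum_iM_{\{i\}}$ be the additive part of $M$ under
$\mu$.  This is a stump vote, because $M_{\{i\}}$ differs by a constant
from the probability vector
\[
  \tau_i(x_i)=\E_S\bigl[\,\E_\mu[g_S|x_i]\;\big|\;i\in S\,\bigr].
\]

Let $G_\pi$ be a Gaussian vector with mean $\E_\mu N_\pi$ and
covariance $I+\Cov_\mu N_\pi$, independent of $(x,y)$.  For a
distribution $Q$ on instances, put
\[
  \varepsilon_\pi(Q)=\sup_\phi|\E_Q\phi(N_\pi)-\E\phi(G_\pi)|,
\]
where $\phi$ ranges over 1-Lipschitz functions.  In the next section,
Theorems~\ref{average} and~\ref{noise} will show that
\begin{align}
  \E_P|M-A|&\le C(K+1), \label{est-average}\\
  \E_\pi\,\varepsilon_\pi(Q)&\le C\beta\bigl(\KL(Q\|\mu)+\ln n\bigr)
  \quad\mbox{for every }Q. \label{est-noise}
\end{align}
These estimates give our main result.

\begin{theorem} \label{main}
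  For every distribution $P$, every design with separately trained
  hypotheses, and all integers $1\le s\le l$,
  \[
    \E_\pi\max\bigl\{\Acc_\pi(l)-\Stump(l-s),\,0\bigr\}
    \le C\beta\,\frac{K+\ln n}{s}.
  \]
  If the design lists each $k$-subset once, then for every $\pi$,
  \[
    \Acc_\pi(l)\le\Stump(l-s)+C\,\frac{K+1}{s}.
  \]
\end{theorem}

\begin{proof}
  Choosing $l$ features independently at random shows that
  $c(l)\ge h(1-(1-p)^l)$.  If $lp>1$, this exceeds $h/2$ and
  $\Acc_\pi(l)=0$.  So assume $lp\le1$.  Since
  $1-(1-p)^l\ge lp-l^2p^2/2$, every certified instance satisfies
  \begin{equation} \label{certified}
    \delta(W_\pi,y)>2l-l^2p\ge l .
  \end{equation}

  Suppose first that $l^2p>s$.  Let $X$ be a coordinate of
  $W_\pi-\E_\mu W_\pi$.  Finner's inequality and Hoeffding's lemma give
  $\E_\mu e^{tX}\le e^{t^2\beta/(8p)}$ for all real $t$.  Hence
  $\E_\mu e^{pX^2/(C\beta)}\le2$, and (\ref{entropy}) gives
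  $\E_PX^2\le C\beta(K+1)/p$.  Let $y_0$ index a largest coordinate of
  $\E_\mu W_\pi$.  By (\ref{certified}), a certified instance with
  $y\ne y_0$ has $|W_\pi-\E_\mu W_\pi|\ge l/2$.  Markov's inequality
  gives
  \[
    \Acc_\pi(l)\le P(y=y_0)+C\beta(K+1)/s .
  \]
  A large bias toward $y_0$ shows that $P(y=y_0)\le\Stump(l-s)$.  This
  proves both claims in this case.

  Now suppose that $l^2p\le s$.  Let $\psi_y(z)$ be $0$ when
  $\delta(z,y)\le2l-2s$, be $1$ when $\delta(z,y)\ge2l-s$, and be
  linear in $\delta(z,y)$ in between.  It is $(2/s)$-Lipschitz, and
  (\ref{certified}) gives $\Acc_\pi(l)\le\E_P\psi_y(M+N_\pi)$.

  Let $M^\circ$ be $M$ with its coordinates rounded down, and put
  $J=(y,M^\circ(x))$.  This variable does not depend on $\pi$ and has
  at most $d(n+1)^d$ values.  If $Q_J$ is the law of $x$ given $J$,
  then
  \begin{equation} \label{condition}
    \E_J\KL(Q_J\|\mu)=K+I(x;J)\le K+C\ln n .
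  \end{equation}
  Given $J$, the map $z\mapsto\psi_y(M^\circ+z)$ is a fixed Lipschitz
  function.  We replace $M$ by $M^\circ$, then $N_\pi$ by $G_\pi$, and
  then $M^\circ$ by $A$.  This gives
  \[
    \Acc_\pi(l)\le\E\,\psi_y(A+G_\pi)
    +\frac2s\Bigl(\E_J\,\varepsilon_\pi(Q_J)+\E_P|M-A|+2\sqrt d\Bigr).
  \]
  For each value of $G_\pi$, the function $A+G_\pi$ is a stump vote.
  Since $G_\pi$ is independent of $(x,y)$, the first term is at most
  $\Stump(l-s)$.  The first claim now follows from
  (\ref{est-average}), (\ref{est-noise}) and (\ref{condition}).

  For the second claim, $\beta=1$ and $W_\pi$ itself has the form
  $p^{-1}\E_S\,g_S$.  Theorem~\ref{average} lets us replace it directly
  by its additive part, which changes $\E_P\psi_y$ by at most
  $C(K+1)/s$.
\end{proof}

The theorem covers all four methods of~\cite{MIAT19}.  The fixed split
into equal blocks, the $k$-subset method and the modulus method use
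every feature equally often, so $\beta=1$.  The random subspace method
draws $h$ independent subsets, and shuffling does not change their law.
If $D_i$ counts the subsets containing feature $i$, then
$\E D\le\ln\sum_i\E e^{D_i}\le\ln n+2hp$.  We can therefore average the
bound over the design, using $\E\beta\le2+(\ln n)/(hp)$.

The competing stumps are explicit.  Stump $i$ is the average vote of
the hypotheses that see feature $i$, with their other inputs drawn
independently from the marginals.  Only the bias remains to be tuned.

\section{Approximating the Majority Vote}

This section proves (\ref{est-average}) and (\ref{est-noise}).  The
first concerns the vote over all subsets.  The second concerns the
noise introduced by using a smaller design, and takes three steps.

\subsection{The Vote over All Subsets}

We start with a moment inequality of the kind developed in
\cite{KLLM24,KLM23}, and include a proof of the form that we need.
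Unmarked expectations in this subsection are under $\mu$.

\begin{lemma} \label{moments}
  Let $q\ge4$ and $\rho=3q$.  Every bounded function $F$ with values in
  a separable real Hilbert space satisfies
  \[
    \E|F|^q\le\sum_{T\subseteq[n]}\E\Bigl(\sum_{U\supseteq T}
    \rho^{|U|+|T|}\,\E\bigl[|F_U|^2\,\big|\,x_T\bigr]\Bigr)^{q/2}.
  \]
\end{lemma}

\begin{proof}
  Taylor's theorem gives
  \[
    |a+z|^q\le|a|^q+q|a|^{q-2}\langle a,z\rangle
    +\tfrac12q^2(|a|+|z|)^{q-2}|z|^2 .
  \]
  The factor $(|a|+|z|)^{q-2}$ is at most $3|a|^{q-2}$ if
  $|z|\le|a|/q$, and at most $((q+1)|z|)^{q-2}$ otherwise.  So if $Z$
  has mean zero, convexity of $t\mapsto t^{q/2}$ gives
  \[
    \E|a+Z|^q\le\bigl(|a|^2+\rho\,\E|Z|^2\bigr)^{q/2}+\E|\rho Z|^q .
  \]
  We now use induction on $n$, the case $n=0$ being trivial.  Apply the
  last inequality in the variable $x_n$, with $a=\E_nF$ and
  $Z=F-\E_nF$.  The first term is $|F'|^q$, where
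  $F'=(a,\sqrt\rho\,Z)$ is a function of $x_1,\ldots,x_{n-1}$ whose
  second entry is regarded as a square integrable function of $x_n$.
  Its components satisfy
  $|F'_U|^2=|F_U|^2+\rho\,\E_n|F_{U\cup\{n\}}|^2$, so induction gives
  the terms with $n\notin T$.  Induction applied to $\rho Z$, for each
  fixed $x_n$, gives the terms with $n\in T$.
\end{proof}

\begin{theorem} \label{average}
  For each $k$-subset $S$, let $g_S$ be a function of $x_S$ with values
  in $[0,1]^d$.  Let $M=p^{-1}\E_S\,g_S$ and let $A$ be its additive
  part under $\mu$.  Then $\E_\mu e^{|M-A|/C}\le2$, and
  (\ref{est-average}) holds.
\end{theorem}

\begin{proof}
  We treat one coordinate and put $F=M-A$.  It suffices to prove
  $\|F\|_q\le Cq$ for all $q\ge4$.  The exponential bound then follows
  from the power series, and (\ref{est-average}) follows from
  (\ref{entropy}).

  The component $(g_S)_U$ vanishes unless $U\subseteq S$, an event of
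  probability at most $p^{|U|}$.  By Cauchy--Schwarz,
  \begin{equation} \label{shrink}
    M_U^2\le p^{|U|-2}\,\E_S\,(g_S)_U^2 .
  \end{equation}
  Define
  \[
    \gamma_T(x_T)=\E_S\sum_{U\supseteq T}2^{-|U|}\,
    \E\bigl[(g_S)_U^2\,\big|\,x_T\bigr].
  \]
  Each $U$ has $2^{|U|}$ subsets, so $\sum_T\E\gamma_T\le1$.  For fixed
  $x_T$, the components with $U\supseteq T$ are orthogonal in the other
  variables.  Their sum is $\prod_{i\in T}(I-\E_i)g_S$, which is
  bounded by $2^{|T|}$ and vanishes unless $T\subseteq S$.  Hence
  $\gamma_T\le(2p)^{|T|}$.

  Suppose that $qp\le1/72$, so that $2\rho p\le1/12$.  The components
  of $F$ are the $M_U$ with $|U|\ge2$.  By (\ref{shrink}), the inner
  sum in Lemma~\ref{moments} is at most $4\rho^2\rho^{|T|}\gamma_T$.
  Since $3q\le12^{q/2-1}$ for $q\ge4$,
  \[
    \bigl(\rho^{|T|}\gamma_T\bigr)^{q/2}
    \le\gamma_T\bigl(\rho\,(2\rho p)^{q/2-1}\bigr)^{|T|}\le\gamma_T .
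  \]
  Taking expectations and summing over $T$ gives $\|F\|_q\le2\rho=6q$.

  Suppose instead that $qp>1/72$.  Then $|M-\E M|\le1/p<72q$.  Also
  $A-\E M$ is a sum of independent centered terms bounded by one, and
  its variance is at most $1/p$ by (\ref{shrink}).  Bernstein's
  inequality gives $\|A-\E M\|_q\le C(\sqrt{q/p}+q)\le Cq$.
\end{proof}

\subsection{Stability of the Variance}

Say that a real function has {\em load at most $L$} if it is a finite
sum $\sum_jw_jg_j$ such that $w_j\ge0$, each $g_j$ depends on a set
$S_j$ of features and has range in an interval of length one, and
$\sum_{j:i\in S_j}w_j\le L$ for all $i$.  In this definition the sets
may have any size.  A vector function has load at most $L$ if every
coordinate does.  Changing one feature moves each coordinate by at most
$L$, and fixing features does not increase the load.  The loads of
$W_\pi$, $M$ and $N_\pi$ are at most $\beta$, $1$ and $\beta+1$.

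The next lemma says that single features carry little information about
the spread of such a function.  A bar denotes subtraction of the mean.

\begin{lemma} \label{variance}
  If a real function $Z$ has load at most $L$, then under any product
  measure,
  \[
    \sum_i\Var\bigl(\E[\bar Z^2|x_i]\bigr)\le180\,L^2\,\Var Z .
  \]
\end{lemma}

\begin{proof}
  By scaling we may take $L=1$.  Put $v=\Var Z$ and
  $B_i=\sum_{j:i\in S_j}w_jg_j$, so that $|\bar g_j|\le1$ and
  $|\bar B_i|\le1$.  For any bounded centered functions $f_i(x_i)$,
  write $f_S=\sum_{i\in S}f_i$, $\alpha(S)=\E f_S^2$, $f=f_{[n]}$ and
  $\alpha=\alpha([n])$.  The load condition gives
  \begin{equation} \label{loads}
    \sum_jw_j\alpha(S_j)\le\alpha,\qquad
    \sum_{j,j'}w_jw_{j'}\alpha(S_j\cap S_{j'})\le\alpha .
  \end{equation}
  Since $Z-B_i$ does not depend on $x_i$, we have
  $\E[f_i(\bar Z-\bar B_i)^2]=0$.  Summing over $i$ gives
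  \begin{equation} \label{identity}
    \Bigl|\E[f\bar Z^2]+\sum_i\E[f_i\bar B_i^2]\Bigr|
    =2\Bigl|\sum_jw_j\E[f_{S_j}\bar g_j\bar Z]\Bigr|\le2\sqrt{\alpha v}.
  \end{equation}
  For the last step, replace $\bar Z$ by $\E[\bar Z|x_{S_j}]$ and use
  Cauchy--Schwarz, (\ref{drop}) and (\ref{loads}).

  Let $\xi_i=\E[\bar B_i^2|x_i]-\E\bar B_i^2$ and
  $\eta=\sum_i\E\xi_i^2$.  With $f_i=\E[\bar Z^2|x_i]-v$, the quantity
  $\alpha$ is the left side of the lemma, and (\ref{identity}) gives
  $\sqrt\alpha\le2\sqrt v+\sqrt\eta$.  It remains to show that
  $\eta\le128v$.

  For $0\le\theta\le1/16$, multiply the law of each $x_i$ by the
  density $1+\theta\xi_i$, which is valid because $|\xi_i|\le1$.  The
  $\xi_i$ and $\eta$ stay fixed, while expectations and bars now refer
  to this new product measure.  Take $f_i=\xi_i/(1+\theta\xi_i)$.
  These functions are centered, they have $\alpha\le2\eta$, and
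  $\frac{d}{d\theta}\E F=\E[fF]$ for any fixed bounded $F$.  Put
  \[
    v(\theta)=\Var Z,\qquad
    b(\theta)=\sum_i\E[f_i\bar B_i^2]
    =\sum_{j,j'}w_jw_{j'}\E[f_{S_j\cap S_{j'}}\bar g_j\bar g_{j'}].
  \]
  Then $b(0)=\eta$, and (\ref{identity}) gives
  \begin{equation} \label{slope}
    v'(\theta)=\E[f\bar Z^2]\le2\sqrt{2\eta\,v(\theta)}-b(\theta).
  \end{equation}

  We claim that $|b'|\le4\alpha$.  Fix $j,j'$, and put
  $T=S_j\cap S_{j'}$ and $Y_j=f_{S_j}\bar g_j-\E[f_{S_j}\bar g_j]$.
  The derivatives of $f_i$ and $\bar g_j$ in $\theta$ are $-f_i^2$ and
  $-\E[f_{S_j}\bar g_j]$.  In the term that comes from the measure, we
  may replace $f$ by $f_{S_j}+f_{S_{j'}}-f_T$.  So the derivative of
  $\E[f_T\bar g_j\bar g_{j'}]$ is
  \[
    \E[f_T\bar g_{j'}Y_j]+\E[f_T\bar g_jY_{j'}]
    -\E\Bigl[\Bigl(f_T^2+\sum_{i\in T}f_i^2\Bigr)\bar g_j\bar g_{j'}\Bigr].
  \]
  We sum absolute values with weights $w_jw_{j'}$.  The third term
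  contributes at most $2\alpha$ by (\ref{loads}).  In the first term,
  $f_T\bar g_{j'}$ depends only on $x_{S_{j'}}$.  By Cauchy--Schwarz,
  (\ref{loads}) and (\ref{drop}), this term contributes at most
  \[
    \sqrt\alpha\,\Bigl(\sum_{j,j'}w_jw_{j'}
    \Var\bigl(\E[Y_j|x_{S_{j'}}]\bigr)\Bigr)^{1/2}
    \le\sqrt\alpha\,\Bigl(\sum_jw_j\Var Y_j\Bigr)^{1/2}\le\alpha,
  \]
  since $\Var Y_j\le\alpha(S_j)$.  The second term is symmetric, which
  proves the claim.

  It follows that $|b'|\le8\eta$, so $b\ge\eta/2$ on $[0,1/16]$.  By
  (\ref{slope}), $v'\le-\eta/4$ whenever $v\le\eta/128$.  If
  $v(0)<\eta/128$, then $v$ decreases at least this fast on the whole
  interval, and $v(1/16)<\eta/128-\eta/64<0$.  This is impossible for a
  variance.
\end{proof}

\subsection{Revealing Dependent Features}

Let $Q$ be a distribution with $\KL(Q\|\mu)<\infty$.  Draw $x$ from $Q$
and reveal its features in a uniformly random order, independent of $x$
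and $\pi$.  Consider the moment when a set $R$ has been revealed and
$m$ features are hidden.  For $i\notin R$, let $Q_i$ be the law of
$x_i$ given $x_R$.  Put $\kappa_i=\KL(Q_i\|\mu_i)$ and
$\bar\kappa_m=m^{-1}\sum_{i\notin R}\kappa_i$.  The chain rule gives
\begin{equation} \label{chain}
  \E\sum_{m=1}^n\bar\kappa_m=\KL(Q\|\mu).
\end{equation}
For a vector function $Z$, define the increments and the {\em drift}
\[
  a_i(x_i)=\E_\mu[Z|x_R,x_i]-\E_\mu[Z|x_R],\qquad
  \Delta_m(Z)=\frac1m\sum_{i\notin R}\E_{Q_i}a_i .
\]
The drift is linear in $Z$.  We show that a function of small load is
nearly Gaussian under $Q$ unless its drift is large.

\begin{lemma} \label{reveal}
  Let $Z$ take values in $\R^d$ and have load at most $L$, where
  $L\ge1$.  Let $G$ be Gaussian with mean $\E_\mu Z$ and covariance
  $I+\Cov_\mu Z$.  For every 1-Lipschitz $\phi$,
  \[
    |\E_Q\phi(Z)-\E\phi(G)|\le CL\bigl(\KL(Q\|\mu)+\ln n\bigr)
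    +\E\sum_{m=1}^n|\Delta_m(Z)| .
  \]
\end{lemma}

\begin{proof}
  Replacing $I$ by $L^2I$ in the covariance changes $\E\phi(G)$ by at
  most $CL$, so by scaling we may take $L=1$.  Let $\Phi(z,\Sigma)$ be
  the expectation of $\phi$ under the Gaussian with mean $z$ and
  covariance $\Sigma$.  We follow its value at
  \[
    z=\E_\mu[Z|x_R],\qquad \Sigma=I+\Cov_\mu(Z|x_R).
  \]
  It starts at $\E\phi(G)$ and ends within $\sqrt d$ of $\phi(Z)$.

  {\em Size of one step.}  Fix $R$ and $x_R$.  Use an orthonormal basis
  in which $\Sigma$ is diagonal, with entries $\lambda_r\ge1$.  For
  vectors and symmetric matrices, put
  \[
    \|a\|^2=\sum_r\frac{a[r]^2}{\lambda_r},\qquad
    \|H\|^2=\sum_{r,t}\frac{H[r,t]^2}{\lambda_r+\lambda_t}.
  \]
  Revealing $x_i$ adds $a=a_i(x_i)$ to $z$ and adds
  $H=\Gamma_i-aa^\top$ to $\Sigma$, where
  \[
    \Gamma_i=\E_\mu[(Z-z)(Z-z)^\top|x_R,x_i]-\Cov_\mu(Z|x_R).
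  \]
  The matrix $\Gamma_i$ has mean zero under $\mu_i$.  With $x_R$ fixed,
  the functions $Z[r]\pm Z[t]$ have load at most $C$ and variance at
  most $2(\lambda_r+\lambda_t)$.  Lemma~\ref{variance} and polarization
  give
  \begin{equation} \label{gamma}
    \frac1m\sum_{i\notin R}\E_{\mu_i}\|\Gamma_i\|^2\le\frac Cm .
  \end{equation}
  Setting $x_i$ to a given value changes $Z$ by at most $\sqrt d$
  everywhere.  Hence $|a|\le\sqrt d$ and
  $|H[r,t]|\le C(\sqrt{\lambda_r}+\sqrt{\lambda_t})$.  The standard
  deviation in any unit direction changes by at most $\sqrt d$, so
  $\Sigma+H\succeq\Sigma/(2d+1)$.  Also $\|aa^\top\|\le C\|a\|$.
  Writing $\omega=\|a\|^2+\|\Gamma_i\|^2$, we conclude that
  $\omega\le C$ and $\|H\|^2\le C\omega$.

  {\em Change in $\Phi$.}  Write $\partial_a=\sum_ra[r]\partial_r$ and
  $\partial_H=\frac12\sum_{r,t}H[r,t]\partial_r\partial_t$ for
  derivatives in $z$.  By the heat equation, $\partial_H\Phi$ is also
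  the derivative of $\Phi$ in its covariance in the direction $H$.  A
  Gaussian whose covariance lies on the segment from $\Sigma$ to
  $\Sigma+H$ has an independent Gaussian summand of covariance
  $\Sigma/(2d+1)$.  In a partial derivative of order at most four, we
  can put any one $\partial_r$ on $\phi$ at a cost of one, and every
  other $\partial_t$ on the density of this summand at a cost of
  $C\lambda_t^{-1/2}$.  Along the segment and for every mean, this
  gives
  \[
    |\partial_a^3\Phi|\le C\|a\|^2,\qquad
    |\partial_a\partial_H\Phi|\le C\|a\|\,\|H\|,\qquad
    |\partial_H^2\Phi|\le C\|H\|^2,
  \]
  as well as $|\partial_{\Gamma_i}\Phi|\le C\|\Gamma_i\|$.  Since
  $\frac12\partial_a^2+\partial_H=\partial_{\Gamma_i}$, Taylor's
  theorem gives
  \[
    \Phi(z+a,\Sigma+H)-\Phi(z,\Sigma)=\partial_a\Phi(z,\Sigma)+F,
    \qquad F=\partial_{\Gamma_i}\Phi(z,\Sigma)+O(\omega).
  \]
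  Thus $F^2\le C\omega\le C$ and
  $|\E_{\mu_i}F|\le C\E_{\mu_i}\omega$.  Applying (\ref{entropy}) to
  $\pm F$, with $e^{\pm F}\le1\pm F+CF^2$, gives
  $|\E_{Q_i}F|\le\kappa_i+C\E_{\mu_i}\omega$.  As $|\nabla_z\Phi|\le1$,
  the expected change of $\Phi$ in this step has absolute value at most
  \begin{equation} \label{step}
    |\Delta_m(Z)|+\bar\kappa_m+\frac Cm
    +\frac Cm\sum_{i\notin R}\E_{\mu_i}\|a_i\|^2 .
  \end{equation}

  {\em Summing the steps.}  We bound the last term by the decrease of
  $\ln\det\Sigma$.  By concavity,
  \[
    \ln\det(\Sigma+H)-\ln\det\Sigma\le
    \mathrm{tr}(\Sigma^{-1}\Gamma_i)-\|a\|^2 .
  \]
  The trace has mean zero under $\mu_i$, and its absolute value is at
  most $C\|\Gamma_i\|\le C$.  Also $e^{-\|a\|^2}\le1-\|a\|^2/C$.
  Applying (\ref{entropy}) to the two terms separately gives
  \[
    \frac1C\,\E_{\mu_i}\|a_i\|^2\le
    \E_{Q_i}\bigl[\ln\det\Sigma-\ln\det(\Sigma+H)\bigr]
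    +2\kappa_i+C\,\E_{\mu_i}\|\Gamma_i\|^2 .
  \]
  Average over $i$, take expectations and sum over $m$.  The
  determinants telescope.  At the end $\Sigma=I$.  At the start
  $\ln\det\Sigma\le d\ln(1+n)$, because each original coordinate of $Z$
  has martingale increments bounded by one under $\mu$.  By
  (\ref{chain}) and (\ref{gamma}), the last three terms of
  (\ref{step}) therefore have expected total at most
  $C(\KL(Q\|\mu)+\ln n)$.
\end{proof}

\subsection{Shuffled Designs}

We now use the shuffle to show that $N_\pi$ has little drift.  The
following lemma is a variance form of the inequalities for permutations
in~\cite{BCLM11}.

\begin{lemma} \label{permutation}
  If each real function $f_j(\pi)$ depends only on the restriction of
  $\pi$ to the design set $S_j$, then
  $\Var_\pi(\sum_jf_j)\le2D\sum_j\Var_\pi f_j$.
\end{lemma}

\begin{proof}
  Assume that each $f_j$ has mean zero.  For a permutation $\sigma$,
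  let $T_\sigma f(\pi)=f(\pi\sigma)$.  Let
  $\mathcal L=\sum_\sigma(I-T_\sigma)$, summed over transpositions.
  This operator is positive definite on functions of mean zero.  It
  commutes with every $T_\sigma$, because the transpositions form a
  conjugacy class.  Hence $e_j=\mathcal L^{-1/2}f_j$, like $f_j$, is
  unchanged by transpositions that avoid $S_j$.  A transposition meets
  at most $2D$ of the sets, so Cauchy--Schwarz gives
  \[
    \Bigl\|\sum_jf_j\Bigr\|_2^2
    =\frac12\sum_\sigma\Bigl\|\sum_j(I-T_\sigma)e_j\Bigr\|_2^2
    \le D\sum_{j,\sigma}\|(I-T_\sigma)e_j\|_2^2=2D\sum_j\|f_j\|_2^2 .
  \]
\end{proof}

\begin{theorem} \label{noise}
  For every design with separately trained hypotheses,
  (\ref{est-noise}) holds.
\end{theorem}

\begin{proof}
  We may assume $\KL(Q\|\mu)<\infty$.  Fix $R$, $x_R$ and one label
  coordinate.  Let $\zeta_i=dQ_i/d\mu_i-1$.  Split it as
  $\zeta_i'+\zeta_i''$, where $\zeta_i'$ keeps the values that are at
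  most one and $\zeta_i''$ keeps the rest.  Since
  $(1+t)\ln(1+t)-t\ge\min(t^2,|t|)/3$ for $t\ge-1$,
  \[
    \E_{\mu_i}(\zeta_i')^2+\E_{\mu_i}\zeta_i''\le3\kappa_i .
  \]
  Put $g_{ji}=\E_\mu[g_j^\pi|x_R,x_i]-\E_\mu[g_j^\pi|x_R]$.  Then
  $|g_{ji}|\le1$, and orthogonality gives
  $\sum_{i\notin R}\E_{\mu_i}g_{ji}^2\le1$.  We have
  \[
    \Delta_m(W_\pi)=\frac1{mhp}\sum_j\;\sum_{i\in\pi(S_j)\setminus R}
    \E_{\mu_i}[g_{ji}\zeta_i]=X'+X'',
  \]
  where $X'$ and $X''$ come from $\zeta_i'$ and $\zeta_i''$.  Each
  feature lies in $\pi(S_j)$ with probability $p$, so
  $\E_\pi|X''|\le3\bar\kappa_m$.

  Write $X'=(mhp)^{-1}\sum_jf_j(\pi)$, with $f_j$ the inner sum.  By
  Cauchy--Schwarz, $f_j^2\le3\sum_{i\in\pi(S_j)\setminus R}\kappa_i$,
  and so $\E_\pi f_j^2\le3pm\bar\kappa_m$.  Because the hypotheses are
  trained separately, $f_j$ depends only on the restriction of $\pi$ to
  $S_j$.  Lemma~\ref{permutation} gives
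  $\Var_\pi X'\le6\beta\bar\kappa_m/m$.

  By linearity,
  $\Delta_m(N_\pi)=\Delta_m(W_\pi)-\E_\pi\Delta_m(W_\pi)$.  Adding the
  bounds for the $d$ coordinates gives
  \[
    \E_\pi|\Delta_m(N_\pi)|\le
    C\Bigl(\sqrt{\beta\bar\kappa_m/m}+\bar\kappa_m\Bigr)
    \le C\beta\Bigl(\bar\kappa_m+\frac1m\Bigr).
  \]
  Now sum over $m$ using (\ref{chain}), and apply Lemma~\ref{reveal} to
  $N_\pi$ with $L=\beta+1$.
\end{proof}

\section{Target Functions That Are Difficult for Stumps}

We give two examples.  The first shows that the term $K/s$ in
Theorem~\ref{main} has the right order, and the second shows that the
shuffle is needed.  In both, the features and the label take the values
$\pm1$.

\begin{lemma} \label{symmetric}
  If $(x,y)$ and $(-x,y)$ have the same law and each label has
  probability at least $r$, then $\Stump(0)\le1-r/2$.
\end{lemma}

\begin{proof}
  In a stump vote, the total for $+1$ minus the total for $-1$ has the
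  form $b_0+\langle w,x\rangle$.  If $b_0\le0$, this is not positive at
  both $x$ and $-x$, so at most half of class $+1$ has positive margin.
  If $b_0\ge0$, the same holds for class $-1$.
\end{proof}

\begin{theorem} \label{tight}
  Let $n$ be even, $1\le l\le n/32$ and $0<r\le1/2$.  There are a
  distribution with $K\le32rl$ and hard hypotheses on all pairs of
  features such that, for every $\pi$,
  \[
    \Acc_\pi(l)\ge1-4e^{-l/2}\qquad\mbox{and}\qquad\Stump(0)\le1-r/2 .
  \]
\end{theorem}

\begin{proof}
  Put $\theta=\sqrt{32l/n}$.  With probability $1-r$, let $y=+1$ and
  let $x$ be uniform.  Otherwise let $y=-1$, draw a uniform sign $\xi$,
  and draw the features independently with mean $\xi\theta$ in the
  first half and $-\xi\theta$ in the second.  The marginals are
  uniform, so convexity of the divergence gives
  $K\le rn\theta^2=32rl$.  Lemma~\ref{symmetric} gives the bound on
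  stumps.

  Let $X_1$ and $X_2$ be the sums of the two halves, and put
  $z=\theta n/2$, so that $z^2=8ln$.  A pair with one feature in each
  half votes for their product.  The other $n^2/4-n/2$ pairs cast
  constant votes, chosen so that their sum $b_0$ is within one of
  $5z^2/16$.  The margin is $y(X_1X_2+b_0)$.  By Hoeffding's
  inequality, with probability at least $1-4e^{-l/2}$ both sums are
  within $z/4$ of their conditional means.  In that case
  $X_1X_2\ge-z^2/16$ if $y=+1$, and $X_1X_2\le-9z^2/16$ if $y=-1$.  The
  margin is then at least $z^2/4-1=2ln-1>2l(n-1)\ge2c(l)$.
\end{proof}

Given a budget $K_0\le16l$ for the total correlation, take
$r=K_0/(32l)$ and $s=l$.  The gap in Theorem~\ref{main} is then at
least $K_0/(64s)-4e^{-s/2}$.

\begin{theorem} \label{shuffle}
  Let $n/2$ be an odd integer and $l\ge1$.  Let $x$ be uniform and let
  $y$ be the sign of $\sum_jx_{2j-1}x_{2j}$.  The unshuffled split into
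  consecutive pairs can achieve certified accuracy at least
  $1-Cl/\sqrt n$.  Every shuffled design with separately trained
  hypotheses, for any $k$, has
  \[
    \E_\pi\Acc_\pi(l)\le\frac34+\frac{C\beta\ln n}{l}.
  \]
\end{theorem}

\begin{proof}
  Let each consecutive pair vote for its product.  Then $c(l)\le l$,
  and the margin is the absolute value of a sum of $n/2$ independent
  signs.  This is at most $2l$ with probability at most $Cl/\sqrt n$.
  For the second claim, $K=0$ and Lemma~\ref{symmetric} gives
  $\Stump(0)\le3/4$.  Apply Theorem~\ref{main} with $s=l$.
\end{proof}

Theorem~2 of~\cite{MIAT19} shows that the $k$-subset method minimizes
the fraction of hypotheses that the adversary can reach.  On this
problem, however, the second part of Theorem~\ref{main} limits its
certified accuracy to $3/4+C/l$.  At accuracy $0.9$ it certifies a
bounded number of corrupt features for every $k$, while a split that
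respects the pairs certifies order $\sqrt n$.

\section{Future Work}

We do not know whether the term $\ln n$ in Theorem~\ref{main} is
needed.  It is absent for the $k$-subset method.  We also do not know
whether the first part of the theorem holds when hypotheses are trained
jointly, as in boosting.  Separate training is used only to bound the
drift in Theorem~\ref{noise}.

The bound is informative when $K+\ln n$ is small compared with $l$.  We
expect images, and the spectra studied in~\cite{MIAT19}, to have a much
larger total correlation, so we make no claim that stumps suffice
there.  A finer measure of redundancy might cover such data.  Finally,
our results concern the margin certificate.  Certificates that examine
the individual hypotheses can be stronger and would need their own
analysis.

\section{Conclusion}

We have bounded the value of feature interactions in a certified
subspace vote.  After a shuffle, and up to a fixed loss of accuracy,
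they are worth $O(K+\log n)$ corrupt features, and the linear
dependence on the total correlation $K$ is attained.  This gives a
quantitative form to the suggestion of Mesterharm et al.\ that subspace
methods rely on redundancy.  When redundancy is scarce, an ordering
that keeps interacting features together can certify far more than any
shuffled design of comparable imbalance.

\end{document}
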